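# The Degree of the Task Sets the Bit Rate of Training Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage scaling laws balance the number of training images against the number of bits per image, for a given compression format. We ask whether a best image quality still exists when the format is also optimized, and what determines it.

We answer this in a multiscale Gaussian model whose labels are polynomials of the image. For labels of degree $k$, the minimax error from $n$ files of $L$ bits is of order $n^{-\alpha}+(nL^k)^{-\gamma}$. When several degrees are present, every codec with equal file sizes can have a suboptimal storage exponent. For $k\ge2$ we find the minimax error at given storage up to a factor $1+o(1)$. Every optimal codec must, on a least favorable task, store almost all of its information at one rate, which depends on $k$ alone. This rate is $0.906$ bits per coefficient for quadratic labels and $1.373$ for cubic ones. The main tool is an asymptotically sharp bound on the degree-$k$ variance that a quantizer can retain.

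## 1 Introduction

### 1.1 Background and motivation

A fixed amount of storage holds many poor images or a few good ones. Mentzer and Montanari [1] proposed to make this choice through a scaling law in the number $n$ of images and the number $L$ of bits per image:
$$\mathsf{Err}(n,L)\approx \mathsf{Err}^*+A\,n^{-\alpha}+B\,L^{-\beta}.\tag{1}$$
At storage $s=nL$, the best file size is $L\asymp s^{\alpha/(\alpha+\beta)}$, and the excess error has exponent $\alpha\beta/(\alpha+\beta)$. They fitted (1) on three vision tasks and derived it for ridge regression on truncated multiscale coefficients. On one task they also saw a small gain from mixing compression levels.

Both their experiments and their theorem fix the codec, so the optimum they find could be a property of that codec. This leads to our question:

> Once the codec is optimized too, is there a right quality at which to store a training image?

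It has three parts:

1. At what rate can bits be exchanged for samples?
2. Can mixing file sizes improve the scaling exponent?
3. How many bits should a stored coefficient receive?

### 1.2 Summary of results

The answers depend on the degree of nonlinearity of the label. We take the multiscale images of [1], with Gaussian coefficients, and replace the linear function of each scale by a polynomial. We optimize over all learners and all codecs that write one file per example.

**Bits against samples.** Suppose the labels have degree $k$ and truncation error $L^{-\beta}$. With equal file sizes, the minimax excess error is
$$\mathcal E(n,L)\asymp n^{-\beta/(\beta+k)}+(nL^k)^{-\beta/(\beta+2k)}.\tag{2}$$
There is no error floor at fixed $L$. While the second term dominates, doubling $L$ is worth multiplying $n$ by $2^k$.

For $k=1$, as in the model of [1], that term depends only on $s$, so one-bit files are already order-optimal. For $k\ge2$, the only order-optimal size is $L\asymp s^{1/(\beta+k+1)}$, which is the size predicted by (1).

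**Mixing file sizes.** With several degrees, mixing can improve the exponent. In one example, (1) predicts error $s^{-2/9}$, the best codec with equal file sizes attains $s^{-4/17}$, and two file sizes attain $s^{-1/4}$.

**A universal bit rate.** For $k\ge 2$, put
$$\rho(R)=1-4^{-R},\qquad c_k=\max_{R>0}\frac{\rho(R)^k}{R}.\tag{3}$$
The maximizer $R_k$ is the unique positive root of $4^R-1=kR\ln4$. The constant $c_k$ determines the exact asymptotic minimax error. Storing scales at $R_k$ bits per coefficient is both sufficient and necessary to attain it. The budget, the noise and the decay exponent determine how many images carry each scale, but do not affect this rate.

| degree $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| bits per coefficient $R_k$ | 0.906 | 1.373 | 1.686 | 1.919 |
| retained variance $\rho(R_k)$ | 0.715 | 0.851 | 0.903 | 0.930 |
| $c_k$ | 0.565 | 0.449 | 0.395 | 0.363 |

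In these results the content of a file may depend on its label, but its size may not. Removing this restriction multiplies the effective storage by $(2+o(1))\ln s/(\beta+k+1)$.

Section 2 states the results, Section 3 discusses their scope, and Appendix A contains the proofs.

### 1.3 Related Work

The closest work is [1]. Le [2] studies the same trade-off empirically for PDE data, and finds that some tasks favor precision while others favor sample size.

Encoding examples separately is a form of distributed estimation. The exponent $\beta/(\beta+2)$ for $k=1$ is familiar from Gaussian sequence models [3, 4], and we do not claim that case as new. Rates for regression on a scalar covariate are known up to logarithms [5]. Sharp constants are known for the Gaussian CEO problem [6] and for estimating a correlation [7]. In those linear problems the optimum is approached at vanishing rate per observation.

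Our lower bounds follow the Fisher information method of Barnes, Han and Özgür [8]. They bound the information in $L$ bits by $O(L^{2/p})$ when the score has finite Orlicz $\Psi_p$ norm, $p\ge1$. The corresponding estimate for polynomials is the classical level-$k$ inequality [9]. Such bounds suffice for (2), but they lose constant factors and cannot locate $R_k$. The new inequality that does so is Lemma 1(b). Related extremal results on the Boolean cube appear in [10]. The maximization (3) also gives the second-moment threshold for spiked tensors of order $2k$ [11].

Our codecs combine known devices. We take random selection of coordinates from [12]; a quadratic dependence on the number of measurements appears for covariance estimation in [13]. We also use exact channel simulation [14], and the censoring of small residuals [15]. Kipnis and Reeves [16] analyze estimation from random spherical codes through a Gaussian channel.

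## 2 A stylized model

Fix an integer $q\ge2$ and let $d_\ell=q^\ell$. An image is a sequence $x=(x^{(0)},x^{(1)},\dots)$ of independent blocks $x^{(\ell)}\sim N(0,I_{d_\ell})$. We have divided each block by its known standard deviation. This loses nothing, because both codec and learner are optimized.

On $\mathbb R^d$, let $h_k$ be the vector of the $D=\binom{d+k-1}{k}$ orthonormal Hermite polynomials of total degree $k$. Write $D_{k,\ell}$ for $D$ when $d=d_\ell$. Given a finite set $\mathcal K$ of positive integers, the examples are i.i.d. with
$$y=f(x)+\varepsilon,\qquad f(x)=\sum_{k\in\mathcal K}\sum_{\ell\ge0}\langle\theta_{k,\ell},h_k(x^{(\ell)})\rangle,$$
where $\varepsilon\sim N(0,\tau^2)$ is independent of $x$ and $\tau>0$. The class $\mathcal F$ is defined by
$$|\theta_{k,\ell}|^2\le a_{k,\ell}:=B_k\,d_\ell^{-\beta_k},\qquad B_k,\beta_k>0 .$$
The model of [1] corresponds to $\mathcal K=\{1\}$.

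A *codec* uses a random seed $U$, independent of the data and stored for free. It writes files $M_1,\dots,M_n$, where $M_i$ is any function of $(x_i,y_i,U,M_{<i})$. Each file is a nonempty word in a prefix-free binary code determined by $(U,M_{<i})$. A *learner* maps the seed and the files to a function $\hat f$. Its excess test error on uncompressed images is $\mathbb E\|\hat f-f\|_{L^2}^2$.

We minimize the worst-case error over $\mathcal F$ under three constraints:

- $\mathcal E(n,L)$: there are $n$ files, each of $L$ bits.
- $\mathcal E(s)$: $n$ is arbitrary, $\sum_i\mathbb E_f|M_i|\le s$ for every $f\in\mathcal F$, and the length $|M_i|$ is a function of $(x_i,U,M_{<i})$.
- $\mathcal E^\sharp(s)$: the same, except that $|M_i|$ may also depend on $y_i$.

Implied constants depend only on the model parameters.

**Theorem 1.** *For all $n,L\ge1$,*
$$\mathcal E(n,L)\asymp\sum_{k\in\mathcal K}\Big[n^{-\beta_k/(\beta_k+k)}+(nL^k)^{-\beta_k/(\beta_k+2k)}\Big].$$

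**Theorem 2.** *Let $\nu_k=\beta_k/(\beta_k+k+1)$ and $\nu=\min_{k\in\mathcal K}\nu_k$. As $s\to\infty$, $\mathcal E(s)\asymp s^{-\nu}$, and $|\mathcal K|$ different file sizes suffice. With equal sizes, $\min_{nL\le s}\mathcal E(n,L)\asymp s^{-\nu_{\rm eq}}$, where*
$$\frac1{\nu_{\rm eq}}=1+\min_{\lambda\ge0}\max_{k\in\mathcal K}\Big[\lambda+\frac k{\beta_k}+k\Big(\frac1{\beta_k}-\lambda\Big)_+\Big].$$

For example, take $\mathcal K=\{2,5\}$, $\beta_2=1$ and $\beta_5=2$. Then $\nu=1/4$, while $\nu_{\rm eq}=4/17$, attained at $\lambda=3/4$. The sample exponent is $\alpha=2/7$ and the truncation exponent is $\beta=1$, so (1) predicts $2/9$. Here the quadratic part needs high resolution and the quintic part needs many images. No single file size serves both.

To state the exact asymptotics, define for $k\ge2$
$$\mathsf E_k(s)=\inf_{t_\ell\ge0,\ \sum t_\ell\le s}\ \sum_{\ell\ge0}\Big(\frac1{a_{k,\ell}}+\frac{t_\ell}{v_\ell}\Big)^{-1},\qquad v_\ell=\frac{\tau^2d_\ell D_{k,\ell}}{c_k}.\tag{4}$$
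The variable $t_\ell$ is the storage given to scale $\ell$. The optimum is $t_\ell=(\lambda\sqrt{v_\ell}-v_\ell/a_{k,\ell})_+$, with $\lambda$ fixed by the budget.

We also need a notion of bit rate for an arbitrary codec. Given $(f,U,M_{<i},\varepsilon_i)$, the file $M_i$ is a function of $x_i$. Let $\mu_{i\ell}$ be the law of $x_i^{(\ell)}$ given these variables and $M_i$. With divergence measured in bits, put
$$R_{i\ell}=d_\ell^{-1}\,\mathrm{KL}\big(\mu_{i\ell}\,\|\,N(0,I_{d_\ell})\big).$$
This is the number of bits per coefficient that file $i$ holds about scale $\ell$. We always have $\mathbb E_f\sum_{i,\ell}d_\ell R_{i\ell}\le s$, by (10) below.

**Theorem 3.** *Suppose that $\nu_k=\nu$ for exactly one degree $k$, and that $k\ge2$. Let $s\to\infty$.*

*(a) We have $\mathcal E(s)=(1+o(1))\,\mathsf E_k(s)$. This is attained by a codec that encodes each image without looking at any label or any other file.*

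*(b) Suppose a sequence of codecs allowed in $\mathcal E(s)$ attains worst-case error $(1+o(1))\mathcal E(s)$. Then for every $\delta>0$,*
$$\sup_{f\in\mathcal F}\ \mathbb E_f\sum_{i,\ell}d_\ell R_{i\ell}\,\mathbf 1\{|R_{i\ell}-R_k|\le\delta\}=(1-o(1))\,s .$$

**Theorem 4.** *Under the assumptions of Theorem 3,*
$$\mathcal E^\sharp(s)=(1+o(1))\,\mathsf E_k\Big(\frac{2\,s\ln s}{\beta_k+k+1}\Big).$$

The lower bounds rest on two lemmas. Let $\psi_k$ be the least concave majorant of $R\mapsto\rho(R)^{k/2}$ on $[0,\infty)$.

**Lemma 1.** *Let $M$ be a countably valued function of $x$, and let $2^{-H}$ be the probability of its observed value. Let $\mu$ be the law, given $M$, of a block of dimension $d$. Put*
$$R=d^{-1}\,\mathrm{KL}(\mu\|N(0,I_d)),\qquad V=\Big|\int h_k\,d\mu\Big|^2.$$

*(a) For $k\ge1$, $V\le4(1+H)^k$ and $\mathbb EV\le D$.*

*(b) For $k\ge2$, there are numbers $\eta_k(d)$, independent of $M$ and tending to $0$ as $d\to\infty$, such that*
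$$\frac{\mathbb EV}{D}\le\mathbb E\,\psi_k(R)^2+\eta_k(d)\,\frac{1+\mathbb EH}{d}.$$

The left side in (b) is the fraction of degree-$k$ variance that $M$ retains. The remainder is negligible per stored bit, even for very short files, so the bound can be summed over any number of examples.

Let $H_i$ and $V_{i\ell}$ be the quantities of Lemma 1 for the map $x_i\mapsto M_i$, given $(f,U,M_{<i},\varepsilon_i)$. Put $w_i=\varepsilon_i^2/\tau^2$.

**Lemma 2.** *For each $k\in\mathcal K$ and finite set $W$ of scales, there is a prior on $\mathcal F$ under which every codec and learner satisfy*
$$\mathbb E\|\hat f-f\|^2\ge\sum_{\ell\in W}\bigg[\frac{1+CD_{k,\ell}^{-1/2}}{a_{k,\ell}}+\frac{\sum_i\mathbb E\,w_iV_{i\ell}}{\tau^2D_{k,\ell}^2}\bigg]^{-1},$$
*where $C$ is an absolute constant.*

## 3 Discussion

The constant $R_k$ has a simple meaning. A Gaussian channel of rate $R$ retains a fraction $\rho(R)$ of the variance of a coefficient, and a fraction $\rho(R)^k$ of that of a degree-$k$ interaction. For $k=1$, the value per bit is largest as $R\to0$. For $k\ge2$, very coarse descriptions are nearly useless, and the best rate is positive. Lemma 1 shows that no quantizer has an asymptotically better value per bit, even one designed to encode the interactions directly.

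The optimal archive differs from truncation. Apart from a short header describing the coarsest scales, each scale of an image is stored at rate $R_k$ or omitted. Well below the cutoff scale, the number of images carrying scale $\ell$ grows like $d_\ell^{(k-1)/2}$. In that range, finer scales are stored for more images.

The results are theoretical, and we have not tested them on real images. The model is Gaussian, has no interactions between scales, and has known parameters $B_k,\beta_k,\tau$. The codecs for Theorems 1 and 2 are elementary, while those for Theorems 3 and 4 use exponentially large codebooks. We do not determine the constant when several degrees tie. The logarithmic factor in Theorem 4 depends on charging at least one bit for every example inspected.

## References

1. K. L. Mentzer, A. Montanari. Scaling training data with lossy image compression. arXiv:2407.17954.
2. H. H. Le. Transmission factors for lossy compression of PDE training data. arXiv:2610.06095.
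3. Y. Zhu, J. Lafferty. Distributed nonparametric regression under communication constraints. arXiv:1803.01302.
4. T. T. Cai, H. Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. arXiv:2107.00179.
5. D. Yuan, T. Guo, Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879.
6. Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Trans. Inf. Theory*, 1998.
7. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
8. L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.
9. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
10. N. Kirshner, A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inf. Theory*, 2021.
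11. A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*, 2015.
12. N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.
13. M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 2018.
14. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827.
15. D. Berberidis, V. Kekatos, G. B. Giannakis. Online censoring for large-scale regressions with application to streaming big data. *IEEE Trans. Signal Process.*, 2016.
16. A. Kipnis, G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.
17. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

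## A Omitted proofs

Write $K=\max\mathcal K$. We drop the index $k$ when it is fixed. We use three known facts.

**Hypercontractivity** [9]. A Gaussian polynomial $g$ of degree at most $k$ satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$, and so do $L^2$ limits of such polynomials. In particular, each moment of $y$ is bounded uniformly over $\mathcal F$.

**Mehler's formula** [9]. Let $z,g\sim N(0,I_d)$ be independent and let $\tilde z=\sqrt\rho\,z+\sqrt{1-\rho}\,g$. Then $\mathbb E[h_k(\tilde z)\mid z]=\rho^{k/2}h_k(z)$.

**Channel simulation** [14, Theorem 1 and its proof, with an Elias code for the index]. Using a seed, $z$ can be encoded by a prefix-free word from which the decoder obtains $\tilde z$ with exactly this conditional law. The expected length given $z$ is at most $\kappa+O(\log(2+\kappa))$, where $\kappa=\mathrm{KL}(P_{\tilde z|z}\|P_{\tilde z})$. For $\rho=\rho(R)$,
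$$\kappa=dR+\rho\,(|z|^2-d)/\ln4 .\tag{5}$$
The mean length is therefore at most $dR+O(\log(2+d))$.

### A.1 Evaluation of $\psi_k$ and $\mathsf E_k$

The functions $1$, $R\ln4$ and $\sqrt{c_kR}$ are concave majorants of $\rho^{k/2}$. Hence
$$\psi(R)\le\min\{1,\ R\ln4,\ \sqrt{c_kR}\}.\tag{6}$$
Being concave and nonnegative with $\psi(0)=0$, the function $\psi$ is nondecreasing and subadditive, and $\psi(tR)\le t\psi(R)$ for $t\ge1$.

Let $R_0>0$ with $R_0\ne R_k$. The tangent to $\sqrt{c_kR}$ at $R_0$ lies strictly above $\rho^{k/2}$ on $[0,\infty)$, and the gap tends to infinity. It remains a majorant if lowered slightly, so $\psi(R_0)^2<c_kR_0$. The ratio $\psi(R)^2/R$ is continuous, and by (6) it vanishes at $0$ and $\infty$. Thus for each $\delta>0$ there is $c(\delta)\in(0,1)$ with
$$\psi(R)^2\le(1-c(\delta))\,c_kR\qquad\text{whenever }|R-R_k|>\delta.\tag{7}$$

Next put $d_*=s^{1/(\beta+k+1)}$, so that $d_*^{-\beta}=d_*^{k+1}/s=s^{-\nu_k}$. For $b\ge1$, consider the scales with $d_\ell\le d_*/b$ and give them $t_\ell=sd_\ell/d_*$. This costs at most $2s/b$, and they contribute $O(b^{-k}s^{-\nu_k})$ to (4). Scales with $d_\ell>bd_*$ contribute $O(b^{-\beta}s^{-\nu_k})$ at no cost.

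Consequently, if $b\to\infty$ and $W=\{\ell:d_*/b<d_\ell\le bd_*\}$, then uniformly in $t_\ell\ge0$,
$$\sum_{\ell\in W}\Big(\frac1{a_\ell}+\frac{t_\ell}{v_\ell}\Big)^{-1}\ge\mathsf E_k\Big(\sum_{\ell\in W}t_\ell+o(s)\Big)-o(s^{-\nu_k}).\tag{8}$$

For large $s$, $t\ge1$ and $0<\delta<1$, we also have
$$\mathsf E_k(s/t)\le t\,\mathsf E_k(s),\qquad \mathsf E_k(s)\asymp s^{-\nu_k},\qquad \mathsf E_k((1-\delta)s)\ge(1+c\delta)\,\mathsf E_k(s).\tag{9}$$
The first claim follows by rescaling an allocation. For the second, take $b=1$ above for the upper bound, and keep one scale with $d_\ell\asymp d_*$ for the lower bound. For the third, choose a constant $C$ with $\mathsf E_k(Cs)\le\mathsf E_k(s)/2$. Since $\mathsf E_k$ is convex, comparing its slopes on $[(1-\delta)s,s]$ and $[s,Cs]$ gives the claim.

### A.2 Proof of Lemma 1

Write $\mu(g)=\int g\,d\mu$.

**(a)** The density of $\mu$ with respect to $N(0,I_d)$ is at most $2^H$. For a unit vector $v$ and $p=2+H$, hypercontractivity gives
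$$\mu(\langle v,h_k\rangle)\le2^{H/p}(p-1)^{k/2}\le2(1+H)^{k/2}.$$
This bounds $V$. Jensen's inequality gives $\mathbb EV\le\mathbb E|h_k|^2=D$.

**(b)** Fix $\delta>0$ and assume $\mathbb EH<\infty$. We separate the values of $M$ according to the size of $H$.

*Step 1: short descriptions.* If $H\le\delta d$, then (a) and $D\ge d^k/k!$ give
$$V/D\le4\,k!\,(\delta+1/d)^{k-1}(1+H)/d .$$
The remaining event $\Omega=\{H>\delta d\}$ has probability $P\le\mathbb EH/(\delta d)$.

*Step 2: reduction to the sphere.* Let $z$ be the block and $u=z/|z|$. Identify $\mathbb R^D$ isometrically with the symmetric $k$-tensors. Then
$$\sqrt{k!}\,h_k(z)=z^{\otimes k}+\sum_{1\le j\le k/2}b_{k,j}\,\mathrm{Sym}\big(I^{\otimes j}\otimes z^{\otimes(k-2j)}\big),$$
with coefficients $b_{k,j}$ independent of $d$. The $j$th tensor has norm at most $d^{j/2}|z|^{k-2j}$. Moreover $\||z|^k-d^{k/2}\|_4=O(d^{(k-1)/2})$ and $k!D=d^k(1+O(1/d))$. Therefore
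$$\zeta:=\big|h_k(z)/\sqrt D-u^{\otimes k}\big|\quad\text{satisfies}\quad\|\zeta\|_4=O(d^{-1/2}).$$
Since $|\mu(u^{\otimes k})|\le1$, we have $V/D\le|\mu(u^{\otimes k})|^2+\mu(2\zeta+\zeta^2)$. By Hölder's inequality,
$$\mathbb E\,\mathbf 1_\Omega(2\zeta+\zeta^2)\le C\big(P^{3/4}d^{-1/2}+P^{1/2}d^{-1}\big)\le C_\delta\,d^{-1/4}\,\frac{1+\mathbb EH}{d}.$$

*Step 3: reduction to a few directions.* Fix $\mu$ and let $m=2\lfloor\sqrt d\rfloor$, with $d$ large. Let $\Pi$ project onto $m$ leading eigenvectors of $\mu(uu^{\mathsf T})$. This matrix has trace one, so its other eigenvalues are at most $1/m$.

For independent $u,u'$ drawn from $\mu$, write $\langle u,u'\rangle=A+B$ with $A=\langle\Pi u,\Pi u'\rangle$. Then $\mathbb EB^2$ is the sum of the squares of those other eigenvalues, so $\mathbb EB^2\le1/m$. Both $|A|$ and $|A+B|$ are at most one. Hence
$$|\mu(u^{\otimes k})|^2=\mathbb E(A+B)^k\le\mathbb E|A|^k+k\,\mathbb E|B|\le\mu(|\Pi u|^k)^2+k/\sqrt m .$$

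*Step 4: the entropy cost of those directions.* Put $r=-\frac12\log_2(1-|\Pi u|^2)$. Then $|\Pi u|^k=\rho(r)^{k/2}\le\psi(r)$, so Jensen's inequality gives $\mu(|\Pi u|^k)\le\psi(\mu(r))$.

Under $N(0,I_d)$, the variable $1-|\Pi u|^2$ has law $\mathrm{Beta}(\frac{d-m}2,\frac m2)$. Under that law,
$$\mathbb E\,2^{(d-m-2)r}=\frac{\Gamma(d/2)}{\Gamma(1+m/2)\,\Gamma((d-m)/2)}\le d^{m/2}.$$
The Donsker–Varadhan inequality now yields
$$(d-m-2)\,\mu(r)\le dR+\tfrac m2\log_2d .$$
Thus $\mu(r)\le(1+o(1))R+o(1)$. The properties of $\psi$ in A.1 give $\psi(\mu(r))\le\psi(R)+o(1)$. By Step 3,
$$|\mu(u^{\otimes k})|^2\le\psi(R)^2+o(1),$$
uniformly in $\mu$ as $d\to\infty$. On $\Omega$, the last error contributes at most $o(1)P\le o(1)\,\mathbb EH/(\delta d)$ to the expectation.

Together, the steps prove the inequality with a remainder coefficient whose upper limit is at most $4k!\,\delta^{k-1}$. Since $\delta$ is arbitrary, (b) follows. ∎

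### A.3 Proof of Lemma 2

We use the van Trees argument [8, 17]. Set all parameter blocks to zero except $\theta_\ell=\theta_{k,\ell}$ for $\ell\in W$. Draw these independently, with densities
$$\pi_\ell\propto(1-|\theta_\ell|^2/a)_+^m,\qquad a=a_{k,\ell},\quad D=D_{k,\ell},\quad m=2+\sqrt D .$$
Since $|\theta_\ell|^2/a\sim\mathrm{Beta}(D/2,m+1)$,
$$I_\ell:=\mathbb E|\nabla\ln\pi_\ell|^2=\frac m{m-1}\,\frac{D(D+2m)}a\le(1+CD^{-1/2})\frac{D^2}a .$$

By Bessel's inequality, it suffices to bound the error of each block $\hat\theta_\ell$ of $\hat f$. After projection we may assume $|\hat\theta_\ell|^2\le a$. The score of the uncompressed data is $S=\tau^{-2}\sum_i\varepsilon_ih_k(x_i^{(\ell)})$. Integration by parts in $\theta_\ell$ gives
$$\mathbb E\langle\hat\theta_\ell-\theta_\ell,\ S+\nabla\ln\pi_\ell\rangle=D .$$
Let $\mathcal G_i=\sigma(f,U,M_{\le i})$. In this identity we may replace $S$ by $\bar S=\mathbb E[S\mid\mathcal G_n]$. Because $\mathbb E[\bar S\mid f]=0$, Cauchy–Schwarz gives
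$$D^2\le\mathbb E|\hat\theta_\ell-\theta_\ell|^2\,\big(I_\ell+\mathbb E|\bar S|^2\big).$$

Given $\mathcal G_i$, later files are independent of $(x_i,\varepsilon_i)$. Hence
$$\tau^2\bar S=\sum_i\mathbb E[\varepsilon_ih_k(x_i^{(\ell)})\mid\mathcal G_i],$$
and the summands are martingale differences. Conditioning further on $\varepsilon_i$ bounds the second moment of the $i$th one by $\mathbb E\,\varepsilon_i^2V_{i\ell}$. Thus $\mathbb E|\bar S|^2\le\tau^{-2}\sum_i\mathbb E\,w_iV_{i\ell}$. ∎

We record how storage enters. Superadditivity of divergence from a product measure, and Kraft's inequality, give
$$\sum_\ell d_\ell R_{i\ell}\le H_i,\qquad\mathbb E[H_i\mid\mathcal G_{i-1},\varepsilon_i]\le\mathbb E\big[|M_i|\bigm|\mathcal G_{i-1},\varepsilon_i\big].\tag{10}$$
Files are nonempty, so $n\le s$. For a codec allowed in $\mathcal E(s)$, the length $|M_i|$ is independent of $\varepsilon_i$. For these codecs,
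$$\sum_i\mathbb E\,w_iH_i\le s,\qquad\sum_i\mathbb E\,w_i(1+H_i)\le2s.\tag{11}$$

### A.4 Proof of Theorem 1

For each $k$ put
$$\bar d_k=\min\{n^{1/(\beta_k+k)},\ (nL^k)^{1/(\beta_k+2k)}\}.$$
The claimed rate is $\sum_k\bar d_k^{-\beta_k}$.

**Lower bound.** A file takes at most $2^L$ values. Given $\mathcal G_{i-1}$ and $\varepsilon_i$, we therefore have $\mathbb P(H_i>L+t)\le2^{-t}$. Lemma 1(a) gives $\mathbb E\,w_iV_{i\ell}\le C\min(d_\ell,L)^k$. Lemma 2, applied to one scale of dimension $d$, yields
$$\mathcal E(n,L)\ge c\min\Big\{d^{-\beta_k},\ \max\Big(\frac{d^k}n,\frac{d^{2k}}{nL^k}\Big)\Big\}.$$
Take the least power $d$ of $q$ with $d\ge\bar d_k$. The minimum is then $d^{-\beta_k}\asymp\bar d_k^{-\beta_k}$.

**Upper bound.** We use a standard random-threshold quantizer. Take a Cauchy variable $\xi$ from the seed. To encode a real number $v$, store the bit $\mathbf 1\{v>\xi\}$ and decode it as
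$$Q(v)=\pi(1+\xi^2)\big(\mathbf 1\{v>\xi\}-\mathbf 1\{0>\xi\}\big).$$
Direct integration gives $\mathbb EQ(v)=v$, and each moment of $Q(v)$ is bounded by a polynomial in $|v|$. Every use of $Q$ takes a fresh threshold.

For degree $k$ we estimate the $O(\bar d_k^{\,k})$ parameters at scales with $d_\ell\le\bar d_k$. Setting the others to zero costs $O(\bar d_k^{-\beta_k})$. The retained scales contain $N_k\le2\bar d_k$ image coordinates.

Suppose $L>K^3$, and let $b=\lfloor(L-1)/K^2\rfloor\ge K$. For each example and each $k$, the seed selects a uniform subset $S_k$ of $\min(b,N_k)$ of these coordinates. Store $Q(y)$, and store $Q(h_r(x_j))$ for $j\in S_k$ and $1\le r\le k$. Here $x_j$ denotes a scalar coordinate. This takes at most $L$ bits.

Consider a Hermite monomial $\prod_{j\in A}h_{r_j}(x_j)$ of degree $k$. Since $|A|\le k$ and $b\ge K$,
$$p_A:=\mathbb P(A\subset S_k)\ge c\min(1,L/\bar d_k)^k .$$
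Its coefficient in $f$ has the unbiased estimate
$$p_A^{-1}\,\mathbf 1\{A\subset S_k\}\,Q(y)\prod_{j\in A}Q(h_{r_j}(x_j)),$$
whose second moment is at most $C/p_A$. After averaging over examples, the total variance in degree $k$ is at most
$$C\,n^{-1}\bar d_k^{\,k}\max(1,\bar d_k/L)^k\le C\bar d_k^{-\beta_k}.$$

If $L\le K^3$, let the seed choose a degree uniformly, and then one of its retained monomials $h$ uniformly. Store $Q(yh(x))$. Inverse probability weighting gives total variance $O(\bar d_k^{\,2k}/n)=O(\bar d_k^{-\beta_k})$ in degree $k$. ∎

### A.5 Proof of Theorem 2

For large $d$, Lemma 1 implies $\mathbb EV\le Cd^{k-1}(1+\mathbb EH)$. For $k=1$ this is part (a). For $k\ge2$ it follows from part (b), (6) and $dR\le H$. Lemma 2 and (11) then give
$$\mathcal E(s)\ge c\,(d^{\beta_k}+s/d^{k+1})^{-1}.$$
Taking $d\asymp s^{1/(\beta_k+k+1)}$ yields $\mathcal E(s)\ge cs^{-\nu_k}$ for every $k$.

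Conversely, run the codec of A.4 separately for each degree, on disjoint examples, with
$$L_k=\lceil s^{1/(\beta_k+k+1)}\rceil,\qquad n_k=\lfloor s/(KL_k)\rfloor.$$
Project the estimate blockwise onto $\mathcal F$. We call the result the *pilot*. Its error in degree $k$ is $O(s^{-\nu_k})$, which proves $\mathcal E(s)\asymp s^{-\nu}$. For later use, its error in any fixed block of degree $k$ is $O(1/n_k)=o(s^{-\nu_k})$.

For equal sizes, fix a small target error $\epsilon$ and write $L=\epsilon^{-\lambda}$. By Theorem 1, up to constants, error $\epsilon$ is attainable exactly when
$$n\ge\epsilon^{-1-k/\beta_k-k(1/\beta_k-\lambda)_+}\qquad\text{for all }k\in\mathcal K.$$
Minimizing $nL$ over $\lambda\ge0$ gives $\nu_{\rm eq}$. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Take $W$ as in (8), with $b\to\infty$ so slowly that $b\le\sqrt{\ln s}$ and $\sum_{\ell\in W}\eta_k(d_\ell)\to0$. Use the prior of Lemma 2, and set
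$$t_\ell=\frac{d_\ell}{c_k}\sum_i\mathbb E\,w_i\psi(R_{i\ell})^2,\qquad t=\sum_{\ell\in W}t_\ell .$$
By (6), (10) and (11), $t\le s$. Apply Lemma 1(b) given $(\mathcal G_{i-1},\varepsilon_i)$, multiply by $w_i$, and sum over $i$. Using (11),
$$\frac{\sum_i\mathbb E\,w_iV_{i\ell}}{\tau^2D_\ell^2}\le\frac{t_\ell+2\eta_k(d_\ell)s/c_k}{v_\ell}.$$
Lemma 2 and (8) give
$$\mathbb E\|\hat f-f\|^2\ge(1-o(1))\,\mathsf E_k(t+o(s))-o(s^{-\nu}).\tag{12}$$
By (9), this is at least $(1-o(1))\mathsf E_k(s)$.

**Upper bound.** Fix a small $\delta>0$ and spend $\delta s$ bits on a pilot $\tilde f$. Use it for all degrees other than $k$, and for the scales below a constant $\ell_1$ chosen later. These parts contribute error $o(s^{-\nu})$.

Each further file begins with a header. It holds $J$ independent one-bit encodings of $y$, and of every Hermite monomial $h$ with degree in $\mathcal K$ and scale below a constant $\ell_0$. Let $\bar Q$ be the average of the $J$ decoded values, and let $\tilde\theta_h$ be the pilot's coefficient of $h$. The learner computes
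$$\tilde y=\bar Q(y)-\sum_h\tilde\theta_h\,\bar Q(h(x)).$$
Its second moment is
$$\mathbb E\tilde y^2=\tau^2+\|f_{\ge\ell_0}\|^2+\mathbb E\|f_{<\ell_0}-\tilde f_{<\ell_0}\|^2+O_{\ell_0}(1/J).$$
Choose $\ell_0$, and then $J$, so that this is at most $(1+\delta)\tau^2$ for large $s$. The header length and $\mathbb E\tilde y^4$ are bounded by constants depending on $\delta$.

Assign $n_\ell$ fresh examples to each scale $\ell\ge\ell_1\ge\ell_0$. After the header, their files simulate the Gaussian channel on $z=x^{(\ell)}$ with $\rho=\rho(R_k)$. The learner forms
$$Y=\rho^{-k/2}\,\tilde y\,h_k(\tilde z).$$
By Mehler's formula, $Y$ has mean $\theta_{k,\ell}$ given the pilot. Step 2 of A.2 shows that $|h_k(\tilde z)|^2/D_\ell\to1$ in $L^2$. So for $\ell_1$ large and all $\ell\ge\ell_1$,
$$\mathbb E|Y|^2\le\omega_\ell:=(1+2\delta)\tau^2D_\ell\,\rho^{-k},\qquad\mathbb E|M_i|\le(1+\delta)R_kd_\ell,\qquad\frac1{\omega_\ell}\le\frac\delta{a_\ell}.$$

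Average the $n_\ell$ copies of $Y$ and multiply by $a_\ell/(a_\ell+\omega_\ell/n_\ell)$, using the estimate zero if $n_\ell=0$. Adding squared bias and variance bounds the error by
$$(1/a_\ell+n_\ell/\omega_\ell)^{-1}.\tag{13}$$
Let $(t_\ell)$ be optimal for $\mathsf E_k((1-\delta)s)$, and take $n_\ell=\lfloor t_\ell/((1+\delta)R_kd_\ell)\rfloor$. The total storage is at most $s$. Since $\rho^k/R_k=c_k$, the bound (13) is at most $(1+O(\delta))(1/a_\ell+t_\ell/v_\ell)^{-1}$. Summing, using (9), and letting $\delta\to0$ proves (a).

**Necessity of the rate.** For an asymptotically optimal sequence, (12) and the last inequality of (9) force $t=(1-o(1))s$. Fix $\delta>0$ and put
$$A_i=\sum_\ell d_\ell R_{i\ell}\mathbf 1\{|R_{i\ell}-R_k|\le\delta\}.$$
By (6), (7) and (10),
$$c_k^{-1}\sum_\ell d_\ell\,\psi(R_{i\ell})^2\le(1-c(\delta))H_i+c(\delta)A_i .$$
With (11), this gives $\sum_i\mathbb E\,w_iA_i\ge(1-o(1))s$.

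It remains to remove the weights. Let $Z_i=\mathbb E[\,|M_i|-A_i\mid\mathcal G_{i-1},\varepsilon_i]$. Then $0\le Z_i\le\mathbb E[\,|M_i|\mid\mathcal G_{i-1}]$, and
$$0\le\sum_i\mathbb E\,w_iZ_i=\sum_i\mathbb E|M_i|-\sum_i\mathbb E\,w_iA_i\le o(s).$$
In particular $\sum_i\mathbb E|M_i|=(1-o(1))s$. For any fixed $u>0$, splitting on $\{w_i\le u\}$ gives
$$\sum_i\mathbb EZ_i\le o(s)/u+s\,\mathbb P(w_1\le u).$$
Letting $u\to0$ shows that $\sum_i\mathbb EZ_i=o(s)$. Hence $\sum_i\mathbb EA_i=(1-o(1))s$ under the prior, which proves (b). ∎

### A.7 Proof of Theorem 4

Put $s'=2s\ln s/(\beta+k+1)$ and $d_*=(s')^{1/(\beta+k+1)}$. Then $2s\ln d_*=(1+o(1))s'$.

**Lower bound.** Choose $W$ as in A.6, with $s'$ in place of $s$, and let $\Lambda=2\ln d_*$. Since $\mathbb P(w_i>u)\le e^{-u/2}$, we have $\mathbb E(w_i-\Lambda)_+\le2/d_*$. Lemma 1(a) then gives
$$\mathbb E\,w_iV_{i\ell}\le\Lambda\,\mathbb EV_{i\ell}+2D_\ell/d_* .$$
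Define $t_\ell=d_\ell\sum_i\mathbb E\,w_iV_{i\ell}/(c_kD_\ell)$, so that the second term in Lemma 2 is $t_\ell/v_\ell$. By Lemma 1(b), (6), (10) and $n\le s$,
$$\sum_{\ell\in W}t_\ell\le(1+o(1))\Lambda s+O(bs)=(1+o(1))s'.$$
Lemma 2, (8) and (9) give the lower bound.

**Upper bound.** Now let $W=\{\ell:d_*/\ln s<d_\ell\le d_*\ln s\}$. Spend $\delta s$ bits, using the codec of A.4, on the other degrees and on the scales below $W$. For the latter, take cutoff and file size of order $d_*/\ln s$. Their error is then $O_\delta((d_*/\ln s)^{k+1}/s)$. Set the scales above $W$ to zero. All these parts contribute $o((s')^{-\nu})$.

Spend another $\delta s$ bits on $2J+1$ independent pilots. By Markov's inequality, each is within $s^{-\nu/4}$ of $f$ except with probability $O(s^{-\nu/2})$. Let $\tilde f$ be a pilot within $2s^{-\nu/4}$ of a majority of them, or the first pilot if there is none. For a large constant $J$, the residual $\Delta=f-\tilde f$ satisfies
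$$\|\Delta\|_2\le3s^{-\nu/4}\tag{14}$$
except with probability $O(s^{-2})$. The encoder can compute $\tilde f$ from earlier files. Condition for now on a pilot satisfying (14).

Let $\varphi$ be the standard normal density. Define $T$ by $\mathbb P(|N(0,1)|>T)=p:=(\ln s)^2/d_*$. Then $T^2\sim2\ln d_*$ and $2\varphi(T)\sim Tp$. For an example assigned to scale $\ell\in W$, put
$$\sigma=\mathrm{sign}(y-\tilde f(x))\,\mathbf 1\{|y-\tilde f(x)|>\tau T\}.$$
If $\sigma=0$, write the bit $0$. Otherwise write $1$, the sign $\sigma$, and the description of $\tilde z$ at rate $R_k$. The learner forms
$$Y=\frac{\tau\,\sigma\,h_k(\tilde z)}{2\varphi(T)\,\rho^{k/2}}.$$

By hypercontractivity, $|\Delta(x)|\le\tau T^{-2}$ outside an event whose probability is smaller than any power of $1/s$. That event is negligible in the expectations below, by Cauchy–Schwarz and (5). Off the event, with $u=\Delta(x)/\tau$,
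$$\mathbb P(\sigma\ne0\mid x)=(1+o(1))p,\qquad\mathbb E[\sigma\mid x]=\int_{-u}^u\varphi(T+r)\,dr=2\varphi(T)\,u\,(1+O(T^2u^2)).$$

The mean of $Y$ is the $(k,\ell)$ block of $G(x)=\tau\,\mathbb E[\sigma\mid x]/(2\varphi(T))$. So $\tilde\theta_{k,\ell}+Y$ estimates $\theta_{k,\ell}$. By Bessel's inequality and hypercontractivity, its squared bias summed over $W$ is at most
$$\|G-\Delta\|_2^2=O(T^4s^{-3\nu/2})=o((s')^{-\nu}).$$
Since $pd_\ell\ge\ln s$ on $W$, we also have, uniformly on $W$,
$$\mathbb E|Y|^2\le(1+o(1))\frac{\tau^2D_\ell}{T^2p\,\rho^k},\qquad\mathbb E|M_i|\le(1+o(1))\,p\,R_kd_\ell .$$
The product of these two bounds is $(1+o(1))v_\ell/T^2$. Allocate $(1-3\delta)s$ bits among the scales of $W$, then average and shrink as in (13). The resulting error is at most
$$(1+o(1))\,\mathsf E_k\big((1-3\delta)T^2s\big).$$

Finally, project the estimate onto $\mathcal F$. When (14) fails, the error is $O(1)$ and the conditional expected storage is $O(s\,d_*\ln s)=O(s^2)$. This event therefore adds $O(s^{-2})$ to the error and $O(1)$ to the storage. Since $T^2s\sim s'$, letting $\delta\to0$ and using (9) completes the proof. ∎
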